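# Exact data splitting conditions for stability-based cluster analysis of family data

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering stability measures the agreement between clusterings fitted to independent samples, and it can be estimated by cross-validation. For family data, Fang and Wang (2011) gave $vr^2\to\infty$ as a sufficient condition for selecting the number of clusters consistently, where $v$ is the number of validation families and $r$ is the order of the instability. For each population with continuous phenotypes, we find the condition that is necessary and sufficient for such a guarantee. For balanced clusterings, it is $vr\to\infty$ when family size is unrelated to phenotype. In the least favorable case, $vr$ must outgrow the expected size of the largest validation family. We also find, for every family size distribution, the exact worst-case condition for global consistency of the selected penalty. The dependence within families is arbitrary throughout.

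**Keywords:** Consistency; Cross-validation; Informative family size; Random covering; Stability.

## 1 Introduction

A clustering algorithm is stable if it partitions the population in nearly the same way when trained on different samples. Stability is widely used to choose the number of clusters; see Ben-David, von Luxburg, and Pál (2006) and the survey of von Luxburg (2010). Wang (2010) estimated it from two training sets and one validation set, and proved selection consistency for independent observations.

Fang and Wang (2011) carried this approach over to family data. Out of $n$ families, they use two training sets of $m$ families each and $v=n-2m$ validation families. Their Theorem 1 asserts consistency when $vr_m^2\to\infty$, where $r_m$ is the smallest order of instability among the wrong candidates. (We use the numbering of their manuscript.) Three questions remain. First, in the regular case $r_m=m^{-1/2}$, the condition sends almost all families to the validation set, and it excludes the equal three-way split of their own data analysis. Second, the condition does not involve the familial structure. Third, for the penalty parameter they obtain only a consistent local maximizer, and they leave global consistency open.

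Related work treats normalized instability (Haslbeck and Wulff, 2020), variable selection stability (Sun, Wang, and Fang, 2013), and other forms of cross-validation for clustering (Fu and Perry, 2020). Closest in spirit is Yang (2006), who showed that comparing classifiers does not require a dominating validation set. For independent observations, passing from $r_m^2$ to $r_m$ rests on the same familiar fact, that the variance of an indicator is at most its mean. For families this bound fails, because a rare region of phenotypes may be filled by a few large families. We are not aware of earlier work that determines the resulting cost.

In this paper we answer the three questions. Theorem 1 gives the necessary and sufficient splitting condition for each population. Theorem 2 identifies a least favorable population, in which no rule based on validation labels can do with less. Theorem 3 gives global consistency, again under an exact condition. For balanced clusterings and family sizes of finite variance, all our splitting conditions are strictly weaker than $vr_m^2\to\infty$. Outside that setting, the earlier condition need not be sufficient.

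Sections 2 and 3 describe the data and the stability measure. Section 4 states the results, and Section 5 applies them to common family size distributions. Section 6 discusses their scope. The proofs are in the Appendix.

## 2 Penalized cluster analysis of family data

Let $Y_i=(\mathbf y_{i1},\dots,\mathbf y_{in_i})$, $i=1,\dots,n$, be independent families from a fixed population, with $\mathbf y_{ij}\in\mathbb R^p$, $n_i\ge1$ and $\mu=En_1<\infty$. Relatives may be dependent in any way, and their phenotypes may depend on $n_i$. Let $N_i(A)$ be the number of members of family $i$ with phenotype in $A$. A randomly chosen subject has distribution
$$g(A)=EN_1(A)/\mu .$$

With $\pi_j=P(n_1\ge j)$, define the nondecreasing functions
$$a(x)=\sum_{j\ge1}\min(1,x\pi_j),\qquad b(x)=\sum_{j\ge1}\log(1+x\pi_j).\tag{1}$$
Then $1\le a(v)\le b(v)/\log2$. Moreover, $E\max_{i\le v}n_i=\sum_j\{1-(1-\pi_j)^v\}$ lies between $(1-e^{-1})a(v)$ and $a(v)$.

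A candidate is a pair $\theta=(K,\lambda)$, where $2\le K\le K_{\max}$, $K_{\max}\ge3$ is fixed, and $\lambda\ge0$. Given $\theta$ and a training sample, an algorithm returns a clustering $\psi:\mathbb R^p\to\{1,\dots,K\}$. In the method of Fang and Wang, $\lambda$ weights a kinship penalty added to the dissimilarity. We allow general algorithms.

## 3 Clustering stability

The following instability is one minus the clustering correlation of Fang and Wang.

**Definition 1** *(Instability and balance). For clusterings $\psi_1,\psi_2$, let $I_k=I\{\psi_k(\mathbf x)=\psi_k(\mathbf y)\}$, where $\mathbf x,\mathbf y$ are independent draws from $g$. The instability and the balance are*
$$\rho=1-\mathrm{Corr}(I_1,I_2),\qquad \tau=\min_{k=1,2}\min\{P(I_k=0),P(I_k=1)\}.$$
*A correlation with zero denominator is taken to be zero.*

The balance is small when one cluster holds almost all subjects. Moving a region of mass about $\tau\rho$ from one cluster to another can produce instability $\rho$, so the validation set must be able to measure regions of that mass. The next quantity describes when it can.

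**Definition 2** *(Familial concentration). For $0<z\le1$, let*
$$\Omega(v,z)=\sup_{A:\,g(A)\le z}\ \frac1{\mu z}\,E\Big[N_1(A)\min\Big\{1,\frac{N_1(A)}{vz}\Big\}\Big].\tag{2}$$

To interpret (2), choose a subject at random from a region of mass $z$ and count the members of that subject's family in the region. Then $\Omega\to0$ says that this count is $o_p(vz)$, uniformly over regions. This is a uniform version of the classical truncation criterion for the weak law of large numbers (Gnedenko and Kolmogorov, 1954).

## 4 Selection of tuning parameters

### 4.1 Cross-validation procedure

We study the procedure of Fang and Wang with a single splitting, as in their theorems. Throughout, $m\to\infty$ and $v=n-2m\ge2$.

*Step 1.* Divide the families into two training sets of size $m$ and a validation set of size $v$.

*Step 2.* For each $\theta$, fit a clustering to each training set. Let $\widehat\rho_\theta$ be one minus the sample correlation of $I_1$ and $I_2$ over all pairs of distinct validation subjects.

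*Step 3.* Select a global minimizer $\widehat\theta=(\widehat K,\widehat\lambda)$ of $\widehat\rho_\theta$. Ties may be broken by any rule based on the scores.

A minimizer exists because the scores take finitely many values. We write $\rho_\theta$ and $\tau_\theta$ for the instability and balance of the two fitted clusterings. Suprema over $\theta$ are assumed measurable.

### 4.2 Selection consistency

Let $r_m,t_m\in(0,1]$ be deterministic sequences, and put
$$z=t_mr_m .$$
We first fix $\lambda$ and select $K$ alone.

**Assumption 1** There is a $K_0$ such that, for every $\epsilon>0$, some $\delta>0$ has the following property. For all large $m$, with probability at least $1-\epsilon$,
$$\min_K\tau_K\ge\delta t_m,\qquad \rho_K\ge\max\{\delta r_m,(1+\delta)\rho_{K_0}\}\quad\text{for all }K\ne K_0 .$$

Fang and Wang assume that each $\rho_K$ has exact order $r_{m,K}\to0$ in probability, together with the same separation from $\rho_{K_0}$. Their assumptions imply ours with $r_m=\min_{K\ne K_0}r_{m,K}$. A suitable $t_m$ then always exists, because $\rho_K\to0$ forces $P(\tau_K>0)\to1$. We call the clusterings *balanced* if $t_m$ can be taken constant. Assumption 1 also allows $\rho_{K_0}=0$, and it allows wrong candidates that never stabilize.

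**Theorem 1** *Fix any population for which $g$ has no atoms.*

*(i) If $\Omega(v,z)\to0$, then $P(\widehat K=K_0)\to1$ for every algorithm satisfying Assumption 1.*

*(ii) Let $r_m\to0$ and $t_m\le1/8$. If $\Omega(v,z)\not\to0$, then $P(\widehat K=K_0)\not\to1$ for some algorithm satisfying Assumption 1. This algorithm also satisfies the assumptions of Fang and Wang, with every $r_{m,K}=r_m$.*

Family size is called *noninformative* if $E\{N_1(A)\mid n_1\}=n_1g(A)$ for all $A$; compare Williamson, Datta, and Satten (2003).

**Corollary 1** *If $g$ has no atoms, then*
$$\min\{1,1/(vz)\}\le\Omega(v,z)\le2a(v)/(vz).\tag{3}$$
*Hence, under Assumption 1, $\widehat K$ is consistent whenever*
$$\frac{v\,t_mr_m}{E\max_{i\le v}n_i}\to\infty .\tag{4}$$
*If family size is noninformative, then $\Omega(v,z)\to0$ if and only if $v\,t_mr_m\to\infty$.*

Both sufficient conditions remain valid when $g$ has atoms: give each subject an independent uniform coordinate that the algorithm ignores.

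Thus dependence among relatives costs nothing when family size is noninformative, even if the sizes have infinite variance. With informative sizes, the whole denominator in (4) can be needed. Call a selection rule *label-based* if it may use all the data but sees the algorithm only through the labels given to validation subjects.

**Theorem 2** *For every family size distribution with finite mean, there is a population in $\mathbb R^2$ with that size distribution and the following property. If $r_m\to0$, $t_m\le1/8$ and (4) fails, then no label-based rule is consistent for all algorithms satisfying Assumption 1. If also $\liminf v/n>0$, this remains true for rules that see the labels given to all $n$ families by the fits to all subsamples of $m$ families.*

The last statement covers averaging and voting over any number of splittings.

We now select $K$ and $\lambda$ jointly, with $\lambda$ ranging over an arbitrary set $\Lambda\subset[0,\infty)$.

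**Assumption 2** (a) All fitted clusters belong to a fixed class of sets with Vapnik–Chervonenkis (VC) dimension at most $d$, where $1\le d<\infty$. (b) For every $\epsilon>0$ there is a $\delta>0$ such that, for large $m$, with probability at least $1-\epsilon$, $\inf_\theta\tau_\theta\ge\delta t_m$ and $\inf_\theta\rho_\theta\ge\delta r_m$.

**Assumption 3** There are candidates $\theta^*=(K_0,\lambda_m^*)$, with $\lambda_m^*>0$, such that for all $\sigma,\epsilon>0$ some $\delta>0$ has the following property. For large $m$, with probability at least $1-\epsilon$, $\rho_\theta\ge(1+\delta)\rho_{\theta^*}$ for all $\theta$ with $K\ne K_0$ or $|\lambda/\lambda_m^*-1|\ge\sigma$.

Assumption 2(a) holds for penalized K-means and K-medoids when new subjects are assigned to the nearest center in Euclidean distance. Each cluster is then an intersection of at most $K_{\max}-1$ half-spaces. No continuity in $\lambda$ is required.

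**Theorem 3** *(i) Under Assumption 2(a), there is an absolute constant $C$ such that, for $0<\epsilon\le1$,*
$$E\sup_\theta\ \tau_\theta\big(|\widehat\rho_\theta-\rho_\theta|-\epsilon\rho_\theta\big)_+\le\frac{Cd\,b(v)}{\epsilon v}.\tag{5}$$
*If Assumption 2(b) also holds and*
$$v\,t_mr_m/b(v)\to\infty,\tag{6}$$
*then $\rho_{\widehat\theta}/\inf_\theta\rho_\theta\to1$ in probability. If Assumption 3 holds as well, then $P(\widehat K=K_0)\to1$ and $\widehat\lambda/\lambda_m^*\to1$ in probability.*

*(ii) Take the population of Theorem 2, $\Lambda=[0,\infty)$, $r_m\to0$ and $t_m\le1/8$. If (6) fails, there is an algorithm satisfying Assumptions 2 and 3 for which neither ratio in (i) tends to one in probability.*

The first limit in (i) is the analogue of the asymptotic optimality of Li (1986), which Fang and Wang raised as a goal. It needs no separation assumption. Assumption 3 is a uniform version of their pointwise separation assumptions, and Remark 1 in the Appendix shows that the pointwise version cannot yield global consistency.

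## 5 Application to common family size distributions

Consider balanced clusterings with $r_m=m^{-1/2}$, the order found for K-means in regular settings by Shamir and Tishby (2009). Table 1 follows by evaluating (1). Its last two columns give the order that $v$ must outgrow. The condition of Fang and Wang requires $v$ to outgrow $m$ in every row.

Table 1: Exact worst-case validation sizes in the regular case

| Family size | $a(v)$ | $b(v)$ | Selecting $K$ | Selecting $(K,\lambda)$ |
|---|---|---|---|---|
| Bounded | $1$ | $\log v$ | $\sqrt m$ | $\sqrt m\log m$ |
| Geometric tail | $\log v$ | $\log^2v$ | $\sqrt m\log m$ | $\sqrt m\log^2m$ |
| $\pi_j\asymp j^{-\alpha}$, $\alpha>1$ | $v^{1/\alpha}$ | $v^{1/\alpha}$ | $m^{\alpha/(2\alpha-2)}$ | $m^{\alpha/(2\alpha-2)}$ |

In this regular case, the equal three-way split satisfies (4) if and only if $j^2\pi_j\to0$, and the same is true of (6). Indeed, if $\pi_j\le\epsilon/j^2$ for $j>J$, comparison with an integral gives $b(v)\le J\log(1+v)+4\sqrt{\epsilon v}$. Conversely, $a(\lceil1/\pi_j\rceil)\ge j$ whenever $\pi_j>0$, so $a(v)=o(\sqrt v)$ forces $j^2\pi_j\to0$.

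In particular, finite variance gives $b(v)=o(\sqrt v)$. For balanced clusterings and any $r_m\to0$, conditions (4) and (6) then follow already from $\liminf vr_m^2>0$.

The earlier theorem needs some restriction of this kind. Take $m=\lfloor n/3\rfloor$ and $r_m=m^{-2/5}$, so that $vr_m^2\to\infty$. Condition (4) fails if $\pi_j=j^{-3/2}$ and $t_m=1/8$. It also fails if $n_i=1$ and $t_m=1/(8m)$. In both cases, the proof of Theorem 2 gives an algorithm that satisfies the assumptions of Fang and Wang while $\widehat K$ is inconsistent.

## 6 Discussion

The validation size needed for family data is governed by how strongly rare phenotypes concentrate in large families. In the worst case, searching over a continuum of penalties costs a further logarithmic factor for bounded or geometric sizes, and nothing further for polynomial tails.

The consistency of $\widehat K$ and $\widehat\lambda$ extends to averaging over a bounded number of splittings, by a union bound. Theorem 1(i) extends to voting over any number of splittings, by Markov's inequality as in Yang (2007, Theorem 2). We have not determined the exact condition for averaging over a growing number of splittings.

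Like the theorem they sharpen, our results concern all algorithms with given rates and a separated optimum. The algorithms that prove necessity are built for that purpose, and a particular algorithm may need fewer validation families. We do not verify the rate and separation assumptions for any particular method.

## Appendix

Index the validation families by $1,\dots,v$ and put $\nu(A)=\sum_{i\le v}N_i(A)/(v\mu)$, so that $E\nu(A)=g(A)$.

For a nonnegative $2\times2$ table $q$, denote the margins by
$$e_1=q_{11}+q_{10},\quad e_2=q_{11}+q_{01},\quad e_3=q_{00}+q_{10},\quad e_4=q_{00}+q_{01}.$$
When they are positive, put $(x_1,x_2,x_3,x_4)=(q_{10}/e_1,\,q_{01}/e_2,\,q_{10}/e_3,\,q_{01}/e_4)$. The correlation of the table is $R=(q_{11}q_{00}-q_{10}q_{01})/\sqrt{e_1e_2e_3e_4}$. It is invariant under scaling, and
$$G(q):=1-R=1-\prod_i\sqrt{1-x_i}+\prod_i\sqrt{x_i}.\tag{7}$$

Given two clusterings, let $D_{kl}=\{(\mathbf x,\mathbf y):I_1=k,I_2=l\}$. Then $\rho=G(q)$ with $q_{kl}=(g\otimes g)(D_{kl})$. Likewise $\widehat\rho=G(\widehat q)$ with $\widehat q_{kl}=(\nu\otimes\nu)(D_{kl})$, except that $\nu(\mathbb R^p)/(v\mu)$ is subtracted from $\widehat q_{11}$ to remove self-pairs.

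Let $\mathcal A(\psi_1,\psi_2)$ consist of $\emptyset$, $\mathbb R^p$ and all sets $A_1\cap A_2$, where $A_k$ is a cluster of $\psi_k$ or the complement of one.

**Lemma 1** *Let $\tau>0$, $0\le\epsilon\le1/96$ and $\eta\ge0$. If $|\nu(A)-g(A)|\le\epsilon g(A)+\eta$ for all $A\in\mathcal A(\psi_1,\psi_2)$, then*
$$|\widehat\rho-\rho|\le96\epsilon\rho+215(\eta+1/v)/\tau .$$

*Proof.* Put $\alpha=3\epsilon$ and $\beta=5(\eta+1/v)$. Since $|\widehat\rho-\rho|\le2$, we may assume $\beta\le\tau/8$. Then $\nu(\mathbb R^p)\le3$. Every section of $D_{kl}$ belongs to $\mathcal A(\psi_1,\psi_2)$. Integrating the hypothesis over sections, first against $g$ and then against $\nu$, gives
$$|(\nu\otimes g)(D_{kl})-q_{kl}|\le\epsilon q_{kl}+\eta,$$
$$|(\nu\otimes\nu)(D_{kl})-(\nu\otimes g)(D_{kl})|\le\epsilon(2q_{kl}+\eta)+3\eta .$$
Hence $|\widehat q_{kl}-q_{kl}|\le\alpha q_{kl}+\beta$.

We next bound the derivatives of $G$ at any table with positive margins. By (7), $\prod_i\sqrt{x_i}\le G$ and $x_i\le2G$. Differentiation gives
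$$q_{10}\frac{\partial R}{\partial q_{10}}=-\prod_i\sqrt{x_i}-\frac R2(x_1+x_3),\qquad q_{11}\frac{\partial R}{\partial q_{11}}=\prod_i\sqrt{x_i}+\frac R2(x_1+x_2),$$
and the other two entries are symmetric. Thus $q_{kl}|\partial G/\partial q_{kl}|\le3G$. Also,
$$\Big|\frac{\partial G}{\partial q_{kl}}\Big|\le\frac{q_{1-k,1-l}}{\sqrt{e_1e_2e_3e_4}}+\frac1{\min_ie_i}\le\frac2{\min_ie_i},$$
because each entry is at most the geometric mean of its two margins.

Let $q(u)=q+u(\widehat q-q)$ and $\phi(u)=G(q(u))$ for $0\le u\le1$. The margins of $q(u)$ are at least $(1-\alpha)\tau-2\beta\ge\tau/2$. From $q_{kl}\le q_{kl}(u)+\alpha q_{kl}+\beta$ we get $|\widehat q_{kl}-q_{kl}|\le\frac43\{\alpha q_{kl}(u)+\beta\}$. Therefore
$$|\phi'|\le16\alpha\phi+64\beta/(3\tau).$$
With $\Delta=\max_u|\phi(u)-\rho|$, this yields $\Delta\le16\alpha(\rho+\Delta)+64\beta/(3\tau)$. Since $16\alpha\le1/2$, we obtain $\Delta\le32\alpha\rho+43\beta/\tau$. ■

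**Lemma 2** *Suppose $g$ has no atoms. Let $\Omega_H$ be the supremum in (2) restricted to subsets of $H$. Then, for all $A\subset H$,*
$$E|\nu(A)-g(A)|\le3\sqrt{\Omega_H}\,\{g(A)+z\}.$$

*Proof.* First let $g(A)\le z$ and $X=N_1(A)$. Then $E[X^2;X\le vz]\le v\mu z^2\Omega_H$ and $E[X;X>vz]\le\mu z\Omega_H$. Bound the truncated sum by its standard deviation and the remainder by twice its mean. As $\Omega_H\le1\le\mu$,
$$E|\nu(A)-g(A)|\le z\sqrt{\Omega_H/\mu}+2z\Omega_H\le3z\sqrt{\Omega_H}.$$
A general $A$ is a disjoint union of at most $g(A)/z+1$ such sets. ■

**A construction.** All necessity proofs use algorithms of the following form, which need only be defined for large $m$. Suppose that $g$ has no atoms, $r_m\to0$ and $t=t_m\le1/8$. Put
$$p_K=(1-t)^2+\frac{t^2}{K-1},\qquad c_K=\frac{p_K(1-p_K)}{1-t+t/(K-1)}.$$
Since $2t(1-t)\le1-p_K\le2t$, we have $t\le c_K\le3t$.

Choose a *base* $B$ of mass $t$. For each $K$, divide it into sets $B_{K,1},\dots,B_{K,K-1}$ of equal mass. For each $\theta$, choose a constant $\kappa_\theta\in(0,1]$ and increasing *zones* $Z_\theta(s)$, $0\le s\le1$, disjoint from $B$, with
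$$g(Z_\theta(s))=s\kappa_\theta r_mc_K\le3\kappa_\theta z .$$

The law of $\mathbf y_{11}$ has no atoms, so some measurable function of it is uniform on $[0,1]$. Sum this function over the training families and let the *seed* $S$ be the fractional part. The algorithm returns the clusters $B_{K,1}\cup Z_\theta(S),B_{K,2},\dots,B_{K,K-1}$ and the remainder of the space.

The two training sets give independent uniform seeds $S_1,S_2$. The two fits differ on $M_\theta=Z_\theta(S_1)\triangle Z_\theta(S_2)$, and
$$q_{10}+q_{01}=2g(M_\theta)\{1-t+t/(K-1)-g(M_\theta)\}.$$
The zones have mass $o(t)$. Hence $e_1,e_2\sim p_K$, $e_3,e_4\sim1-p_K$ and $\max_ix_i\to0$. By (7), $G=(1+o(1))\sum_ix_i/2$, so uniformly in $\theta$ and the seeds,
$$\rho_\theta=(1+o(1))\,g(M_\theta)/c_K=(1+o(1))\,\kappa_\theta r_m|S_1-S_2|,\qquad\tau_\theta\asymp t_m .\tag{8}$$

In each use below, all candidates share one value of $\kappa_\theta$, except for a single candidate with a smaller value. By (8), the rate, balance and separation assumptions then hold, both ours and those of Fang and Wang, with that candidate as the optimum.

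Suppose further that $v\to\infty$ and that every $\nu(B_{K,k})/g(B_{K,k})$ tends to one in probability. We have $\nu(\mathbb R^p)\to1$ by the law of large numbers, and $\nu(Z_\theta(1))=o_p(t)$ by Markov's inequality. The same calculation therefore gives, for each fixed $\theta$,
$$\widehat\rho_\theta=(1+o_p(1))\,\nu(M_\theta)/c_K .\tag{9}$$

Finally, we record an *empty zone argument*. Take two such algorithms with the same base sets, which differ in which candidate has the constant $\kappa/2$ instead of $\kappa$. Suppose that, along a subsequence, with probability at least $1/2$ no validation subject lies in any of their zones. On that event they give identical validation labels. If their sets of correct selections are disjoint, the two success probabilities of a label-based rule sum to at most $3/2$. The rule is thus inconsistent for one of them.

**Proof of Theorem 1.** (i) Taking a set of mass exactly $z$ in (2) proves the lower bound in (3). Hence $1/v=o(z)$.

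Condition on the training sets, and let $\mathcal A$ be the union over $K$ of the classes $\mathcal A(\psi_1,\psi_2)$. Its cardinality is bounded, so Lemma 2 gives
$$\xi:=\max_{A\in\mathcal A}\frac{|\nu(A)-g(A)|}{g(A)+z}=o_p(1).$$
Lemma 1, with $\epsilon=\xi$ and $\eta=\xi z$, shows that $|\widehat\rho_K-\rho_K|\le o_p(1)(\rho_K+r_m)$ for all $K$.

On the event in Assumption 1, for $K\ne K_0$, the errors at $K$ and $K_0$ are both at most $o_p(1)(1+1/\delta)\rho_K$. The gap $\rho_K-\rho_{K_0}$ is at least $\delta\rho_K/(1+\delta)>0$. Since that event has probability arbitrarily close to one, $P(\widehat K=K_0)\to1$.

(ii) Suppose first that $vz\le L$ along a subsequence, where $L\ge1$. Take $\kappa=1/(6\mu L)$ and place all zones inside one set of mass $3\kappa z$. The expected number of validation subjects in this set is at most $1/2$. The empty zone argument applies with $K_0=2$ and $K_0=3$.

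Now suppose that $vz\to\infty$. Pass to a subsequence on which $\Omega(v,z)>2c>0$ and $m$ is strictly increasing. The algorithm may then depend on $v$ through $m$. At the remaining values of $m$, choose its base and zones arbitrarily.

*A set whose mass is often underestimated.* Choose $A$ with $g(A)\le z$ for which the expression in (2) exceeds $2c$, and let $F=\{N_1(A)>cvz\}$. Then
$$E[N_1(A);F]\ge c\mu z,\qquad P(F)\le\mu/(cv).$$
Enlarge $A$ to a set $A'$ of mass $r_mc_3\in[z,3z]$, leaving $F$ unchanged. Then $E[N_1(A');F^c]\le(1-c/3)\mu g(A')$.

With probability at least $e^{-\mu/c}+o(1)$, no validation family satisfies $F$. Conditionally on this event, the mean of $\nu(A')$ is at most $(1-c/3)g(A')/P(F^c)$, which is eventually below $(1-c/4)g(A')$. Markov's inequality gives
$$\liminf P\{\nu(A')\le(1-c/8)g(A')\}\ge(c/8)e^{-\mu/c}.\tag{10}$$

*Sets whose masses are well estimated.* Define the measure
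$$g'(\cdot)=\mu^{-1}E[N_1(\cdot)\min\{1,n_1/(vz)\}]\le g(\cdot).$$
Its total mass $\epsilon_n$ tends to zero by dominated convergence. The set $H=\{dg'/dg\le2\epsilon_n\}$ satisfies $g(H)\ge1/2$ and $\Omega_H\le2\epsilon_n$.

*The algorithm.* Choose $B\subset H\setminus A'$. Let $K_0=2$, with $\kappa_2=1-c/32$ and zones inside $H\setminus B$. Let $\kappa_K=1$ for $K\ge3$, with $Z_3(1)=A'$. Lemma 2 verifies the hypothesis of (9) and, conditionally on the seeds, gives $\nu(M_2)=g(M_2)+o_p(z)$. Hence
$$\widehat\rho_2/r_m=\kappa_2|S_1-S_2|+o_p(1),\qquad\widehat\rho_3/r_m\le\nu(A')/g(A')+o_p(1).$$
The event $|S_1-S_2|\ge1-c/32$ has fixed positive probability and is independent of the event in (10). On their intersection, $\widehat\rho_2/r_m\ge1-c/16+o_p(1)$ and $\widehat\rho_3/r_m\le1-c/8+o_p(1)$. So $P(\widehat K\ne2)$ is bounded away from zero along the subsequence. ■

**Proof of Corollary 1.** The lower bound in (3) was proved above. Let $k=\#\{j:v\pi_j\ge1\}$, so that $a(v)=k+vE(n_1-k)_+$. For $0\le X\le n_1$, separating the cases $X\le2k$ and $X>2k$ gives
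$$X\min\{1,X/(vz)\}\le2kX/(vz)+2(n_1-k)_+ .$$
Taking $X=N_1(A)$ and using $\mu\ge1$ proves the upper bound. If family size is noninformative, then $\Omega(v,z)\le\mu^{-1}E[n_1\min\{1,n_1/(vz)\}]$, which tends to zero when $vz\to\infty$. ■

**Proof of Theorem 2.** Let $U,W$ be independent and uniform on $(0,1)$, and put $Q(u)=\sum_jI\{u\le\pi_j\}$. A family consists of $Q(U)$ members, all with phenotype $(U,UW)$. Its size has the required distribution. Under $g$, the coordinates $(U,W)$ have density $Q(u)/\mu$.

Use the base $\{W\le t_m\}$, divided according to $W$, and zones of the form $\{U\le u,W>1/2\}$. Such a set has mass
$$\frac1{2\mu}\sum_j\min(u,\pi_j)=\frac{u\,a(1/u)}{2\mu}.$$
If (4) fails, then $vz\le La(v)$ along a subsequence, for some $L\ge1$. For $u=1/(2v)$, the displayed mass is at least $z/(4\mu L)$. With $\kappa=1/(12\mu L)$, every zone therefore lies in $\{U\le1/(2v)\}$. This set contains no validation family with probability at least $1/2$. The empty zone argument applies with $K_0=2$ and $K_0=3$.

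If $v\ge cn$, replace $\kappa$ by $c\kappa$. All zones then lie in $\{U\le1/(2n)\}$. With probability at least $1/2$ this set misses the entire sample, and the two algorithms give identical labels whatever their seeds. ■

The next lemma splits a dependent sum into independent layers, a device also used by Janson (2004). Within a layer we use the shifted symmetrization and offset bound of Liang, Rakhlin, and Sridharan (2015) and Zhivotovskiy and Hanneke (2018, Lemmas 4 and 5). Charging each layer only for the families that reach it produces $b(v)$.

**Lemma 3** *Suppose $\emptyset\in\mathcal A$ and $\mathcal A$ picks out at most $(1+k)^D$ subsets of any $k$ points. Then, for $0<\epsilon\le1$,*
$$E\sup_{A\in\mathcal A}\{|\nu(A)-g(A)|-\epsilon g(A)\}\le9D\,b(v)/(\epsilon\mu v).$$

*Proof.* Fix $j$. Let $f_i=I\{n_i\ge j,\mathbf y_{ij}\in A\}$ and $F=\sum_{i\le v}f_i$, and put $\gamma=\epsilon/(2+\epsilon)$. Since $F+EF\le|F-EF|+2EF$,
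$$(1-\gamma)(|F-EF|-\epsilon EF)\le|F-EF|-\gamma(F+EF).$$
Let $F'$ be computed from an independent copy of the sample, and let $\zeta_i$ be independent random signs. By Jensen's inequality and symmetrization, the expected supremum of the right side is at most
$$E\sup_A\{|F-F'|-\gamma(F+F')\}\le2E\sup_A\Big\{\Big|\sum_i\zeta_if_i\Big|-\gamma F\Big\}\le4E\sup_A\sum_i(\zeta_i-\gamma)f_i .$$
The last step uses that both one-sided suprema are nonnegative, because $\emptyset\in\mathcal A$.

Given the data, the vector $(f_i)$ takes at most $(1+k_j)^D$ values, where $k_j=\#\{i\le v:n_i\ge j\}$. Each value satisfies $E_\zeta\exp\{2\gamma\sum_i(\zeta_i-\gamma)f_i\}\le1$, since $\cosh(2\gamma)\le e^{2\gamma^2}$. The conditional expected maximum is therefore at most $D\log(1+k_j)/(2\gamma)$. As $Ek_j=v\pi_j$, concavity gives
$$E\sup_A(|F-EF|-\epsilon EF)\le\frac{2D\log(1+v\pi_j)}{\gamma(1-\gamma)}\le\frac{9D}{\epsilon}\log(1+v\pi_j).$$
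Sum over $j$ and divide by $v\mu$. ■

**Proof of Theorem 3.** (i) A class of VC dimension at most $d$ picks out at most $(1+k)^d$ subsets of $k$ points (Sauer, 1972). The union of all possible classes $\mathcal A(\psi_1,\psi_2)$ picks out at most $4(1+k)^{2d}+2$ subsets, so it satisfies Lemma 3 with $D=2d+3$. Apply Lemmas 1 and 3 with $\epsilon/96$ in place of $\epsilon$, taking $\eta$ to be the supremum in Lemma 3. Since $b(v)\ge1$, this proves (5).

By (5) and Assumption 2(b), for each $\epsilon$,
$$\sup_\theta|\widehat\rho_\theta/\rho_\theta-1|\le\epsilon+O_p\{b(v)/(vz)\}.$$
Under (6) the left side is thus $o_p(1)$, and $\rho_{\widehat\theta}/\inf_\theta\rho_\theta\to1$. Assumption 3 then excludes, with probability tending to one, every $\theta$ with $K\ne K_0$ or $|\lambda/\lambda_m^*-1|\ge\sigma$.

(ii) All clusters below are Boolean combinations of a bounded number of half-planes in the phenotype $(U,UW)$, so Assumption 2(a) holds. The optimum $\theta^*$ has the constant $\kappa/2$ and all other candidates have $\kappa$. By (8), $\rho_\theta/\rho_{\theta^*}\to2$ uniformly over $\theta\ne\theta^*$. It therefore suffices to show that $\widehat\lambda/\lambda_m^*\not\to1$.

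If (4) fails, use the zones of Theorem 2. Apply the empty zone argument with $\theta^*=(2,1)$ and $\theta^*=(2,2)$, calling a selection correct when $|\widehat\lambda/\lambda_m^*-1|<1/4$.

Otherwise $vz\to\infty$, while $vz\le Lb(v)$ along a subsequence, for some $L\ge1$. Fix $0<\gamma<1/2$, and take $\kappa=\gamma/(12\mu L)$ and $\theta^*=(2,1)$. Keep the base $\{W\le t_m\}$. For $\lambda\notin[2,3]$, use zones of the form $\{1/2<W\le1/2+s\}$. For $\lambda\in[2,3]$, put $w=\lambda/4$ and use the strips
$$T_w(s)=\{0<UW-wU\le s\}.$$
Their masses are continuous in $s$, and
$$g(T_w(s))=\frac1\mu\int_0^1Q(u)\min\Big(\frac su,1-w\Big)du\ge\frac1{4\mu}\sum_j\int_0^{\pi_j}\frac{s\,du}{s+u}=\frac{s\,b(1/s)}{4\mu}.$$
Set $s=\gamma/v$. Along the subsequence the right side is at least $3\kappa z$, so $T_w(s)$ contains all zones of slope $w$.

We show that some $T_w(s)$ is likely to contain no validation family. This is a random covering problem of the kind posed by Dvoretzky (1956), and we use the classical second moment method for it (Kahane, 1985, Chapter 11). Let $h_w$ be the probability that a family falls in $T_w(s)$, and $h_{ww'}$ the probability that it falls in both $T_w(s)$ and $T_{w'}(s)$. The latter event requires $U\le s/|w-w'|$. Hence
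$$h_w\le s\log(e/s)\to0,\qquad h_{ww'}\le\int_0^{s/|w-w'|}\min(s/u,1)\,du=s\log\frac e{|w-w'|}.$$

Let $J_w$ indicate that $T_w(s)$ contains no validation family. For large $n$,
$$\frac{EJ_wJ_{w'}}{EJ_w\,EJ_{w'}}=\Big\{\frac{1-h_w-h_{w'}+h_{ww'}}{(1-h_w)(1-h_{w'})}\Big\}^v\le e^{2vh_{ww'}}\le\Big(\frac e{|w-w'|}\Big)^{2\gamma}.$$
The variable $X=4\int_{1/2}^{3/4}(J_w/EJ_w)\,dw$ has mean one. Integrating the last bound and applying the Cauchy–Schwarz inequality gives
$$P(X>0)\ge1/EX^2\ge(1-2\gamma)(1-\gamma)(4e)^{-2\gamma}.\tag{11}$$

Since $vz\to\infty$, with probability tending to one the validation set contains a family in the base and two families with $1/4<W\le1/2$. All sample correlations then have positive denominators. If also $X>0$, some $\lambda\in[2,3]$ has $\widehat\rho_\theta=0$.

For $\lambda\notin[2,3]$ there are at most $K_{\max}$ distinct sets $M_\theta$. Given the seeds, a family falls in each with probability at least $\kappa z|S_1-S_2|/2$. With probability tending to one, each of them therefore contains a validation subject. Pairing that subject with one having $1/4<W\le1/2$ gives $I_1\ne I_2$, so $\widehat\rho_\theta>0$ by (7).

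Thus, along the subsequence, every minimizer has $\lambda\in[2,3]$ with probability at least the bound in (11) minus $o(1)$, although $\lambda_m^*=1$. That bound is positive, and it approaches one as $\gamma\to0$. ■

**Remark 1.** Pointwise separation does not imply global consistency, however large $v$ is. In the last construction, let $vz\to\infty$, fix $K=2$, and use the zones $\{1/2<W\le1/2+s\}$ for every $\lambda$. Let $\lambda\mapsto(s_1(\lambda),s_2(\lambda))$ map $[2,3]$ continuously onto $[0,1]^2$. For such $\lambda$, replace the seed by zero whenever it equals $s_1(\lambda)$ or $s_2(\lambda)$. For any deterministic $\lambda$ this changes nothing almost surely, so Assumptions 3 and 4 of Fang and Wang hold with $\lambda_m^*=1$. Yet for every pair of seeds, some $\lambda\in[2,3]$ gives two identical fits. The argument above then shows that $P(\widehat\lambda\in[2,3])\to1$.
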